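# Minimax sufficient dimension reduction with cluster-level endogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction looks for a few linear combinations of the covariates that carry their effect on a response. In clustered data, an omitted cluster-level variable can both change the link function and depend on the covariates. In this article, we determine the cost of this endogeneity when the dependence is unrestricted and no instrument is available. There are $n$ clusters of size $T\ge2$, and $d$ indices involving $s$ of the $p$ covariates. We assume independent covariates with regular low-dimensional projections, conditionally independent responses, and links of Hölder smoothness $\alpha>1$ that share a local trend in each direction. For fixed $d$ and $\alpha$, and $s>d$, the minimax error for the index subspace has order

$$
\Big\{\frac{s\log(ep/s)}{nT}\Big\}^{1/2}+\Big\{\frac{s\log(ep/s)}{nT^{1+\alpha}}\Big\}^{1/(d+2)},
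$$

truncated at one. The only exception is $d=1$ with $T\ge3$ and $\alpha\ge2$, where the second term improves by a logarithmic factor that we also determine. No linearity condition is needed. Under an additional monotonicity condition, the rate is attained in time nearly linear in the size of the data. In contrast, sliced inverse regression on within-cluster deviations can have a bias of order $T^{-1/2}$ however many clusters are observed.

## 1 Introduction

Sufficient dimension reduction (SDR) assumes that covariates $X\in\mathbb R^p$ affect a response only through $B^\top X$, where $B$ has $d\ll p$ columns, and aims to recover the column space of $B$. Its best known method is sliced inverse regression (SIR; Li, 1991). With $N$ exogenous observations, $s$ relevant covariates and a fixed signal strength, the optimal error in the usual sparse SIR models has order $\{s\log(ep/s)/N\}^{1/2}$ (Tan et al., 2020; Lin et al., 2021).

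Nghiem et al. (2024) showed that endogeneity makes SIR inconsistent. Their remedy is a two-stage estimator that requires instruments, a linear first stage and a linearity condition. They end by raising the problem of endogeneity in clustered and longitudinal data. Clusters offer a way to dispense with instruments, since an omitted variable such as a shared environment is the same for every member of a cluster. We study the model

$$
y_{it}=f(B^\top X_{it},U_i,\varepsilon_{it}),\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}
$$

The function $f$ is unknown. The unobserved $U_i$ has any dimension and may depend on the covariates in any way. Thus each cluster has its own link, which may be chosen after its covariates are seen.

In this article, we find the minimax rate for the column space of $B$ in (1), up to constants, jointly in $n$, $T$, $p$ and $s$. We assume that the covariates are continuous and independent, with regular low-dimensional projections, and that the $\varepsilon_{it}$ are independent. The links have smoothness $\alpha>1$ and share a local trend in each direction. Put $\xi=s\log(ep/s)$. The rate is $\min(1,\delta_*)$, where

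$$
\delta_*=\Big(\frac{\xi}{nT}\Big)^{1/2}+\Big\{\frac{\xi}{nT^{1+\alpha}\log^{\nu}(e+nT^{1-2\alpha/d}/\xi)}\Big\}^{1/(d+2)},
\qquad
\nu=\begin{cases}\min(\lfloor\alpha\rfloor,T-1)-1,&d=1,\\ 0,&d\ge2.\end{cases} \tag{2}
$$

This has three consequences.

1. Uniformly consistent estimation is possible exactly when $nT/\xi\to\infty$. In that case, the exogenous rate is attainable exactly when $nT\lesssim \xi T^{2\alpha/d}$. For $d=1$ and $\alpha=2$, the threshold is $T\asymp(n/\xi)^{1/3}$.
2. For bounded $T$ and $d\ge2$, the rate is $(\xi/n)^{1/(d+2)}$, whatever the smoothness of the links.
3. For fixed $T$ and $p$ and a single index, the rate is $(n\log^\nu n)^{-1/3}$. It is faster than the cube-root rate once $T\ge3$ and $\alpha\ge2$.

Earlier work on SDR for clustered data lets the subspace vary between clusters through random effects (Nghiem and Hui, 2024). The results closest to ours concern fixed effects panel models. For a binary response and $d=1$, model (1) contains the model of Manski (1987) with conditionally independent errors; Abrevaya (2000) treats other monotone responses. Maximum score estimators converge at the cube-root rate (Kim and Pollard, 1990), and Mukherjee et al. (2021) obtain high-dimensional versions of this rate, up to logarithms, for cross-sectional data. Smoothing gives faster rates when the unobservables depend smoothly on the covariates (Horowitz, 1992; Charlier et al., 1995), which we do not assume. Chamberlain (2010) shows that the information in a two-period binary model vanishes unless the errors are logistic. Hoderlein and White (2012) and Shi et al. (2018) give identification results for nonseparable and multinomial panels. Chen et al. (2013) study a single index with cluster-specific links when both $n$ and $T$ grow. To our knowledge, no earlier result gives a minimax rate for (1) that is sharp in $T$, or one for $d\ge2$.

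Several of our tools have precedents. Differencing away a smooth function is classical (Yatchew, 1997), and close pairs in a random design govern the rates for variance estimation in Shen et al. (2020). Our first estimator uses local nets in the manner of Birgé (1983). The second combines localized gradient steps from the learning of noisy half-spaces (Diakonikolas et al., 2020; Zhang et al., 2020) with relaxed hard thresholding (Jain et al., 2014). The central step here is a pair of matching bounds on how often a cluster contains observations that no smooth link can fit separately (Lemmas 1 and 3).

We use the following notation. The Euclidean norm is $|\cdot|$, the operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A *frame* is a matrix with $p$ rows and orthonormal columns. A matrix is *$k$-sparse* if it has at most $k$ non-zero rows. For frames, $\mathcal P(A)=AA^\top$ and $\operatorname{dist}(A,B)=\|\mathcal P(A)-\mathcal P(B)\|_2$. Let $q=\lceil\alpha\rceil-1$. The norm $\|g\|_\alpha$ is the smallest number that bounds the operator norms of the derivatives of $g$ of orders $0,\dots,q$ and the $(\alpha-q)$-Hölder constant of the $q$th derivative. The Jacobian of $g$ is $\nabla g$. Positive constants $c,C$ depend only on $d,\alpha$ and the constants $H,\kappa,L,\lambda$ introduced below. Constants $c_\eta,C_\eta$ may also depend on a tuning constant $\eta$.

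## 2 SIR and cluster-level endogeneity

### 2.1 The model

In (1), $B$ is an $s$-sparse frame with $d$ columns, $s\le p$, and $T\ge2$. The $\varepsilon_{it}$ are independent and identically distributed, and are independent of all covariates and cluster effects. The conditional law of $(U_1,\dots,U_n)$ given the covariates is unrestricted.

Fix a partition of the range of the response into $H$ slices, and let $Y_{it}\in\{0,1\}^H$ indicate the slice containing $y_{it}$. Let $g_u(a)\in\mathbb R^H$ be the vector of slice probabilities of $f(a,u,\varepsilon_{it})$. We call $g_u$ a link and write $g_i=g_{U_i}$. Given all covariates and cluster effects, the $Y_{it}$ are independent with means $g_i(B^\top X_{it})$.

### 2.2 Inconsistency of within-cluster SIR

In a linear model with additive cluster effects, the deviations $X_{it}-\bar X_i$ are valid instruments. With these instruments, the population version of two-stage SIR is SIR of $y_{it}$ on $X_{it}-\bar X_i$. This fails in (1), even for Gaussian covariates and only two possible links.

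**Proposition 1.** For all $T\ge2$ and $p\ge2$, there is a model (1) with $d=1$, independent $N(0,I_p)$ covariates, a binary response, binary $U_i$ and smooth increasing links, in which the population within-cluster SIR direction is at distance at least $cT^{-1/2}$ from $B$.

All proofs are in the Appendix.

## 3 A matched contrast estimator

If two members of a cluster have the same index, their responses have the same conditional distribution, whatever $U_i$ is. We can therefore test a candidate frame $A$ by comparing members whose values of $A^\top X$ nearly agree. Other members of the cluster are used to correct for the remaining mismatch.

The proportion of observations that can be matched is described by

$$
\pi(x)=\min(1,x)^d\log^\nu\{e/\min(1,x)\},\qquad x>0.
$$

We use two elementary properties:

$$
\pi(tx)\le C\max(1,t)^d\pi(x)\quad(t,x>0),\qquad nT\delta_*^2\,\pi(\delta_*T^{\alpha/d})\asymp\xi. \tag{3}
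$$

For the second, put $\varrho=\xi T^{2\alpha/d}/(nT)$. Then $\delta_*T^{\alpha/d}=\varrho^{1/2}+\{\varrho/\log^\nu(e+1/\varrho)\}^{1/(d+2)}$. Up to constants, the first term dominates when $\varrho\ge1$ and the second when $\varrho<1$. In either case $x=\delta_*T^{\alpha/d}$ satisfies $x^2\pi(x)\asymp\varrho$.

**Lemma 1.** Let $\alpha>1$, $0<\eta\le1/4$, $0<\delta\le1$ and $\ell=1/\lceil T^{1/d}/\eta\rceil$. There are an integer $2\le m\le\min(T,C)$, an explicit set $\mathcal Z\subset([0,1]^d)^m$, and explicit weights $\omega(z)\in\mathbb R^m$ for $z\in\mathcal Z$, such that

(i) $\|\omega(z)-(1,-1,0,\dots,0)\|_1\le C\eta$;

(ii) $|\sum_{j}\omega_j(z)\,g(a+\ell z_j)|\le C\eta\delta\|g\|_\alpha$ for every $g$ and every $a\in\mathbb R^d$;

(iii) $\operatorname{vol}(\mathcal Z)\ge c_\eta\,\pi(\delta T^{\alpha/d})$.

Given $A$ and $\delta$, divide $[-2,2]^d$ into cubic cells of side $\ell$. For each cluster and each cell, take the first $m$ observations with $A^\top X_{it}$ in that cell, if there are that many. Rescale the cell to $[0,1]^d$. If the resulting positions $z$ lie in $\mathcal Z$, call these observations a *matched tuple*. Let $\mathcal K$ be the set of matched tuples, which are disjoint.

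Write $x_{\tau j}$ and $Y_{\tau j}$ for the covariates and slice indicators in a tuple $\tau$. Define

$$
r_\tau=\sum_{j=1}^m\omega_j(z)Y_{\tau j},\qquad
S_\delta(A)=\sup_{E}\Big|\sum_{\tau\in\mathcal K}r_\tau\,1\{(x_{\tau1},x_{\tau2})\in E\}\Big|.
$$

The supremum is over intersections $E$ of at most $6d$ half-spaces of $\mathbb R^p\times\mathbb R^p$ that together involve at most $2s$ of the $p$ covariates.

The estimator minimizes this statistic at successively finer scales $\delta_j=2^{-j}$. For each $j\ge0$, fix a maximal $\eta\delta_j$-separated set $\mathcal N_j$ of $s$-sparse frames with $d$ columns. Start from any $s$-sparse frame $A_0$. While $\delta_j\ge\delta_*$, let

$$
A_{j+1}=\arg\min\{S_{\delta_j}(A):A\in\mathcal N_j,\ \operatorname{dist}(A,A_j)\le2\delta_j\}.
$$

The matched contrast estimator $\widehat B$ is the last frame obtained.

## 4 Theoretical analysis

We impose the following conditions. The sparsity level $\bar s$ is specified in each result.

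**Condition 1.** The $X_{it}$ are independent, and identically distributed within each cluster. There is a constant $\kappa\ge1$ such that the following hold for every $\bar s$-sparse frame $F$ with $l\le2d$ columns.

(a) In every cluster, $F^\top X_{it}$ has a density bounded by $\kappa$.

(b) In at least $n/\kappa$ clusters, this density is at least $1/\kappa$ on $[-2,2]^l$.

(c) For every cluster and unit vector $v$, on the event that $F^\top X_{i1}$ and $F^\top X_{i2}$ lie in $[-2,2]^l$,
$$E\big[\exp\{(v^\top X_{i1}-v^\top X_{i2})^2/\kappa\}\mid F^\top X_{i1},F^\top X_{i2}\big]\le2 .$$

**Condition 2.** For some $\alpha>1$, every link satisfies $\|g_u\|_\alpha\le L$.

**Condition 3.** There is a constant $\lambda>0$ with the following property. For each unit vector $b\in\mathbb R^d$, there are a point $a_b$ with $|a_b|\le1$ and a unit vector $h_b\in\mathbb R^H$ such that $h_b^\top\nabla g_u(a_b)\,b\ge\lambda$ for every $u$.

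Condition 1 holds for $X_{it}\sim N(\mu_i,\Sigma_i)$ if the eigenvalues of the $\Sigma_i$ are bounded away from zero and infinity, and $n^{-1}\sum_i(v^\top\mu_i)^2$ is bounded over $\bar s$-sparse unit vectors $v$. Random cluster means can be conditioned on. The condition is preserved when the densities are multiplied by functions bounded away from zero and infinity, so it does not imply a linearity condition.

Condition 3 takes the place of the coverage condition of SIR. It requires each direction to have an effect of the same sign in all clusters, at one point and for one contrast of slices. It allows non-monotone and symmetric links. For example, it holds for $y=\psi(B^\top X)+U+\varepsilon$ with interval slices, bounded $U$ and normal $\varepsilon$, if $\psi$ is smooth and its gradients on the unit ball span $\mathbb R^d$.

### 4.1 Upper bound

The number of matched tuples will be shown to have order

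$$
M=n\binom Tm\ell^{d(m-1)}\operatorname{vol}(\mathcal Z).
$$

Since $\ell\ge\eta T^{-1/d}/2$, Lemma 1(iii) and (3) give

$$
M\ge c_\eta\, nT\pi(\delta T^{\alpha/d}),\qquad\text{and}\qquad \eta^2\delta^2M\ge c_\eta\,\xi\,(\delta/\delta_*)^2\ \text{ if }\delta\ge\delta_*. \tag{4}
$$

The next lemma shows that $S_\delta(A)/M$ measures the distance from $A$ to the truth.

**Lemma 2.** Assume Conditions 1–3 with $\bar s=2s$. There is a constant $\eta_0>0$ such that the following holds for $\eta\le\eta_0$. Let $A$ be a fixed $s$-sparse frame with $d$ columns, let $\theta=\operatorname{dist}(A,B)$, and suppose $\eta^2\delta^2M\ge\xi$. Then, with probability at least $1-C\exp(-\eta^2\delta^2M)$,

$$
c\theta-C\eta\delta\le S_\delta(A)/M\le C(\theta+\eta\delta).
$$

The constants $c$ and $C$ do not depend on $\eta$.

**Theorem 1.** Assume Conditions 1–3 with $\bar s=2s$, and let $\eta$ be a sufficiently small constant. Then, for all $x\ge C_\eta$,

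$$
P\{\operatorname{dist}(\widehat B,B)>x\delta_*\}\le\exp(-c_\eta x^2\xi).
$$

In particular, $E\operatorname{dist}(\widehat B,B)\le C_\eta\min(1,\delta_*)$.

### 4.2 A fast algorithm for monotone links

Computing $\widehat B$ requires a search over supports. The search can be avoided under the following condition.

**Condition 4.** There are a $d\times H$ matrix $\Omega$ with $\|\Omega\|_2\le1$ and a point $a_*$ with $|a_*|\le1$ such that, for all $u$, all $a$ and all unit vectors $b$,
$$b^\top\Omega\nabla g_u(a)\,b\ge0,\qquad b^\top\Omega\nabla g_u(a_*)\,b\ge\lambda .$$

Neither $\Omega$ nor $a_*$ needs to be known. Condition 4 implies Condition 3, with $a_b=a_*$ and $h_b$ proportional to $\Omega^\top b$. Its first inequality holds for monotone single index models. It also holds for additive random utility models, whose choice probabilities form the gradient of a convex function (Shi et al., 2018).

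The algorithm uses an inverse regression matrix computed from the matched tuples,

$$
G(A)=\frac1{|\mathcal K|}\sum_{\tau\in\mathcal K}(I-AA^\top)(x_{\tau1}-x_{\tau2})\,r_\tau^\top,
$$

with $G(A)=0$ if $\mathcal K$ is empty. Let $k=\min(p,\lceil2s/\eta^2\rceil)$, and let $\|G\|_{(3k)}$ be the largest Frobenius norm of a set of at most $3k$ rows of $G$. For a $k$-sparse $p\times d$ matrix $V$, let $A(V)$ be a $k$-sparse frame with $d$ columns whose span contains that of $V$, chosen by a fixed Gram–Schmidt rule. Stage $j=0,1,\dots$ uses $\delta=\delta_j$ and has three steps. In them, rounding means rounding each entry towards zero to a multiple of $\eta\delta/\sqrt{kd}$.

1. Put $V^\circ=0$ if $j=0$, and $V^\circ=\mathcal P(A_j)A_1$ otherwise.
2. For each $\Omega'$ in a fixed $\eta$-net of $\{\Omega':\|\Omega'\|_2\le2\}$, start from the rounded $V^\circ$ and repeat the following $\lceil1/\eta\rceil$ times: replace $V$ by $V+\eta^{1/2}G\{A(V)\}\Omega'^\top$, keep its $k$ largest rows, and round. If an iterate has $\|V-V^\circ\|_F>3\sqrt d\,\delta$, discard it and end that run.
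3. Among the frames $A(V)$ of all retained iterates, let $A_{j+1}$ minimize $\|G(A)\|_{(3k)}$.

**Theorem 2.** Assume Conditions 1, 2 and 4 with $\bar s=2k$, and let $\eta$ be a sufficiently small constant. Fix $x\ge C_\eta$, and let $\widetilde B=A_j$ for the first $j\ge1$ with $\delta_j\le x\delta_*$. Then
$$P\{\operatorname{dist}(\widetilde B,B)>x\delta_*\}\le\exp(-c_\eta x^2\xi),$$
and $\widetilde B$ is computed in at most $C_\eta\, nTp\log(nT)$ arithmetic operations.

### 4.3 Lower bound

The lower bound rests on a converse to Lemma 1. Outside a proportion of order $\pi(\delta T^{\alpha/d})$ of the observations, a smooth function can change one fitted value by $\delta$ without changing any other.

**Lemma 3.** Let $\alpha>1$, and let $a_1,\dots,a_T$ be independent $N(0,I_d)$ vectors. There are smooth functions $\phi_1,\dots,\phi_T$, determined by these points, with the following properties.

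(i) $\phi_t(a_{t'})=1\{t=t'\}$, and $\phi_t$ is supported within distance $1/2$ of $a_t$.

(ii) No point lies in more than $\lfloor\alpha\rfloor+1$ of the supports.

(iii) $P(\|\phi_t\|_\alpha>1/x\mid a_t)\le C\pi(xT^{\alpha/d})$ for all $x>0$.

**Theorem 3.** Let $\alpha>1$, $H\ge d+1$ and $d+1\le s\le p$. Let $L$ and $\kappa$ be sufficiently large and $\lambda$ sufficiently small, depending only on $d$ and $\alpha$. Then, for all $n\ge1$ and $T\ge2$ and every estimator $\check B$,

$$
\sup P\{\operatorname{dist}(\check B,B)\ge c\min(1,\delta_*)\}\ge1/4 .
$$

The supremum is over models satisfying Conditions 1–4 that have independent $N(0,I_p)$ covariates and independent, identically distributed clusters.

Under these restrictions on the constants, Theorems 1 and 3 give

$$
\inf_{\check B}\ \sup\ E\operatorname{dist}(\check B,B)\asymp\min(1,\delta_*)
$$

over the models satisfying Conditions 1–3. The rate does not improve if the links are monotone or the covariates are known to be Gaussian. For $d=1$, the links in the proof are distribution functions, so the lower bound also applies to the model of Manski (1987).

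## 5 Selection of dimensions

Suppose that only a fixed upper bound $\bar d\ge d$ is known. For $d'=1,2,\dots$, construct $\mathcal N_0$, $M$ and $S_1$ with $d'$ in place of $d$, allowing $6\bar d$ half-spaces. Let $\hat d$ be the first $d'\le\bar d$ for which $\min_{A\in\mathcal N_0}S_1(A)\le\eta^{1/2}M$, or $\bar d$ if there is none.

**Proposition 2.** Under the assumptions of Theorem 1, with constants that may also depend on $\bar d$, if $nT\ge C_\eta\xi$ then $P(\hat d\ne d)\le\exp(-c_\eta nT)$.

Hence the dimension can be selected consistently whenever the subspace can be estimated consistently.

## 6 Discussion

Under Conditions 1–3, clusters of size two suffice to recover the index subspace in the presence of unrestricted cluster-level confounding. The cost is the second term of (2), which disappears once $nT\lesssim\xi T^{2\alpha/d}$. Confounders that vary within a cluster are outside model (1), and for these instruments remain relevant.

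Our results concern rates. We have not optimized the constants or studied numerical performance, and the estimators use $s$, $\alpha$ and a sufficiently small $\eta$. We have also assumed independence within clusters, so serially dependent longitudinal data are not covered. It remains open whether the rate can be attained in polynomial time under Condition 3 without monotonicity.

## Appendix A Technical proofs

### A.1 Proof of Proposition 1

Let $B=e_1$ and $P(y_{it}=1\mid X,U)=1/2+(1+U_i)\tanh(X_{it1})/4$, where

$$
U_i=1\{V_i>0\},\qquad V_i=\sum_t(X_{it2}-\bar X_{i2})\tanh(X_{it1}).
$$

The deviations $X_{it}-\bar X_i$ have covariance proportional to $I_p$. The SIR direction is therefore that of $v=E\{T^{-1}\sum_t(X_{it}-\bar X_i)y_{it}\}$, and $|v|\le1$.

Given the first coordinates, $V_i$ is $N(0,Q)$, where $Q\le T$ is the centred sum of squares of the $\tanh(X_{it1})$. Hence $E|V_i|\ge cE(Q)/\sqrt T\ge c\sqrt T$. The second coordinate of $v$ is $E\{(1+U_i)V_i\}/(4T)=E|V_i|/(8T)\ge cT^{-1/2}$. ∎

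### A.2 Proof of Lemma 1

It suffices to prove (ii) for real-valued $g$.

*The case $d\ge2$.* Let $m_0=\binom{q+d}{d}+2$. If $T<m_0$, take $m=2$, $\omega=(1,-1)$ and $\mathcal Z=\{|z_1-z_2|\le\eta\delta\}$. The claims follow because $g$ is Lipschitz and $T$ is bounded.

Otherwise take $m=m_0$. Fix $m-2$ interior points of the unit cube at which interpolation by polynomials of degree at most $q$ is unique. If $z_3,\dots,z_m$ lie in small fixed neighbourhoods of these points, their Lagrange polynomials $l_3,\dots,l_m$ have bounded coefficients. Let $\mathcal Z$ consist of these configurations with

$$
|z_1-z_2|\le\eta\min(1,\delta\ell^{-\alpha}).
$$

Put $\omega_1=1$, $\omega_2=-1$ and $\omega_j=l_j(z_2)-l_j(z_1)$ for $j\ge3$.

For $j\ge3$ we have $|\omega_j|\le C|z_1-z_2|$, which gives (i). The weights annihilate polynomials of degree at most $q$. The Taylor remainder of $z\mapsto g(a+\ell z)$ and its gradient are bounded by $C\ell^\alpha\|g\|_\alpha$ on the unit cube. Thus the sum in (ii) is at most $C\ell^\alpha|z_1-z_2|\|g\|_\alpha$, as required. Finally, $\ell^{-\alpha}\ge T^{\alpha/d}$ gives (iii).

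*The case $d=1$.* Let $\alpha'=\min(\alpha,T-1)$, $m=\lceil\alpha'\rceil+1$ and $x=\min(1,\delta\ell^{-\alpha'})$. Note that $\lfloor\alpha'\rfloor=\nu+1$. Write $u_j=z_{j+1}-z_1$ for $1\le j\le m-1$, and define

$$
\mathcal Z=\{u_1>0,\ \ u_j\le\eta u_{j+1}\ (j\le m-2),\ \ u_1\cdots u_{\nu+1}\le\eta x\},
$$
$$
\omega_1=1,\qquad \omega_{j+1}=-\prod_{l\ne j}\frac{u_l}{u_l-u_j}.
$$

For $j\ge2$, all factors are at most $4/3$ in absolute value, and the factor $l=1$ is at most $4\eta/3$. The weights sum to zero, so (i) follows.

With $a_j=a+\ell z_j$, the sum in (ii) is the error at $a_1$ of polynomial interpolation at $a_2,\dots,a_m$. It equals $g[a_1,\dots,a_m]\prod_{j\ge2}(a_1-a_j)$. The divided difference is a difference of two values of $g^{(m-2)}/(m-2)!$ on $[a_1,a_m]$, divided by $a_m-a_1$. Hence the sum is at most

$$
\|g\|_\alpha\,\ell^{\alpha'}u_1\cdots u_{m-2}\,u_{m-1}^{\alpha'-m+2}\le\|g\|_\alpha\,\ell^{\alpha'}u_1\cdots u_{\nu+1}\le\eta\delta\|g\|_\alpha .
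$$

For (iii), first let $x$ be smaller than a suitable $c_\eta$. Choose

- $z_1\in[0,1/2]$, and $u_{\nu+2}\in[1/4,1/2]$ if $m-1=\nu+2$;
- $u_j\in[x^{2\cdot4^{-j}},x^{4^{-j}}]$ for $2\le j\le\nu+1$;
- $0<u_1\le\eta x/(u_2\cdots u_{\nu+1})$.

Since $u_2\cdots u_{\nu+1}\ge x^{1/6}$, we have $u_1\le\eta x^{5/6}$, and all these configurations belong to $\mathcal Z$. Integrating over $u_1$ and then over the other variables gives a volume of at least $c\eta x\log^\nu(1/x)$. The volume of $\mathcal Z$ increases with $x$, so $\operatorname{vol}(\mathcal Z)\ge c_\eta\pi(x)$ for all $x\le1$. Finally, $\ell^{-\alpha'}\ge cT^\alpha$, because $\alpha'<\alpha$ only when $T<\alpha+1$. Now apply (3). ∎

### A.3 Proof of Lemma 2

Let $W$ be an orthonormal basis for the column space of $(I-AA^\top)B$. Put $R=B^\top A$ and $\Lambda=B^\top W$. Then $[A,W]$ is a $2s$-sparse frame with at most $2d$ columns, and

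$$
B^\top x=RA^\top x+\Lambda W^\top x,\qquad\|R\|_2\le1,\qquad\|\Lambda\|_2=\|(I-AA^\top)B\|_2=\theta .
$$

For a tuple $\tau$ from cluster $i$, write $a_j=A^\top x_{\tau j}$, $w_j=W^\top x_{\tau j}$ and $\zeta_\tau=\sum_j|w_j-w_2|$. Let $\bar r_\tau=\sum_j\omega_jg_i(Ra_j+\Lambda w_j)$. This is the mean of $r_\tau$ given the covariates and cluster effects.

*Step 1: a deterministic expansion.* The function $a\mapsto g_i(Ra+\Lambda w_2)$ has Hölder norm at most $L$. Subtract its contrast from $\bar r_\tau$, and apply Lemma 1(i) and (ii). This gives

$$
|\bar r_\tau-\Delta_\tau|\le C\eta(\delta+\theta\zeta_\tau),\qquad
\Delta_\tau=g_i(Ra_1+\Lambda w_1)-g_i(Ra_1+\Lambda w_2),\qquad|\Delta_\tau|\le L\theta\zeta_\tau. \tag{5}
$$

These bounds hold for every link, so the dependence of $U_i$ on the covariates does not matter.

*Step 2: witnesses.* Suppose $\theta>0$. Choose unit vectors $v_0$ and $b$ with $\Lambda v_0=\theta b$. Put $a^\circ=A^\top Ba_b$ and $w^\circ=W^\top Ba_b$. Both have norm at most one, and $Ra^\circ+\Lambda w^\circ=a_b$. For a constant $\gamma\le1/2$, call $\tau$ a *witness* if

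$$
\|a_1-a^\circ\|_\infty\le\gamma^2,\qquad\|w_1-w^\circ-\gamma v_0\|_\infty\le\gamma^2,\qquad\|w_2-w^\circ\|_\infty\le\gamma^2 .
$$

These inequalities define one of the sets $E$ allowed in $S_\delta(A)$.

For a witness, $\Lambda(w_1-w_2)=\theta\gamma\{b+O(\gamma)\}$, and both arguments of $g_i$ in $\Delta_\tau$ are within $C\gamma$ of $a_b$. Since $\alpha>1$, the Jacobians of the links have a common modulus of continuity. By Condition 3, we can fix $\gamma$, independently of $\eta$, so that every witness satisfies

$$
h_b^\top\Delta_\tau\ge\lambda\gamma\theta/2. \tag{6}
$$

If $\theta=0$, call every tuple a witness.

*Step 3: counting.* Let $Q$ range over pairs of a cluster and a cell, and let $N_Q$ be the corresponding number of observations. Let $\psi_Q$ be a function of the first $m$ covariate vectors in $Q$, equal to zero if $N_Q<m$. If the $\psi_Q$ are all nonnegative or all nonpositive, then

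$$
E\exp\Big(\sum_Q\psi_Q\Big)\le\exp\Big\{\sum_QE(e^{\psi_Q}-1)\Big\}. \tag{7}
$$

To see this, condition on the cell of every observation. The conditional expectation is $\prod_Q[1+\beta_Q1\{N_Q\ge m\}]$, with constants $\beta_Q\ge-1$ of a common sign. The counts are independent across clusters and multinomial within each, and hence negatively associated (Joag-Dev and Proschan, 1983). The expectation of a product of nonnegative functions of distinct counts, all monotone in the same direction, is therefore at most the product of the expectations. This proves (7).

By Condition 1(a), the probability that $Q$ yields a tuple is at most $\binom Tm(\kappa\ell^d)^m\operatorname{vol}(\mathcal Z)$. There are $n(4/\ell)^d$ pairs $Q$, so $E|\mathcal K|\le CM$. Tuples are selected using only the $A^\top X_{it}$. Given these, $\zeta_\tau$ has bounded sub-Gaussian norm by Condition 1(c). Apply (7) with $\psi_Q=(1+\zeta_\tau^2)/C$ when $Q$ yields the tuple $\tau$, and $\psi_Q=0$ otherwise. Markov's inequality gives

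$$
\sum_{\tau\in\mathcal K}(1+\zeta_\tau^2)\le CM\quad\text{with probability at least }1-e^{-M}. \tag{8}
$$

Next take a cluster satisfying Condition 1(b) for $F=[A,W]$, and a cell contained in $\{\|a-a^\circ\|_\infty\le\gamma^2\}$. If $\eta\le\gamma^2/2$, there are at least $(n/\kappa)(\gamma^2/\ell)^d$ such pairs. The probability that such a pair contains exactly $m$ observations, and that they form a witness, is at least

$$
\binom Tm(\ell^d/\kappa)^m\operatorname{vol}(\mathcal Z)\,\gamma^{4d}\,(1-\kappa\ell^d)^{T-m}.
$$

The last factor is at least $1-\kappa\eta^d\ge1/2$. The expected number of witnesses is thus at least $cM$. When $\theta=0$, the same calculation applies with all cells. Applying (7) to minus the witness indicators shows that

$$
\text{there are at least }cM\text{ witnesses with probability at least }1-e^{-cM}. \tag{9}
$$

The constants in (8) and (9) do not depend on $\eta$.

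*Step 4: noise.* Condition on covariates and cluster effects for which (8) holds. The vectors $r_\tau-\bar r_\tau$ are independent, centred and bounded, and there are at most $CM$ of them. For a given set of at most $2s$ covariates, the sets $E$ form a class of VC dimension at most $Cs$. Dudley's entropy bound shows that the expected supremum of the noise sum over this class is at most $C\sqrt{Ms}$ (Wainwright, 2019, Chapter 5). There are at most $e^{C\xi}$ such sets of covariates. By the bounded differences inequality and a union bound, with probability at least $1-e^{-x}$,

$$
\sup_E\Big|\sum_\tau(r_\tau-\bar r_\tau)1\{(x_{\tau1},x_{\tau2})\in E\}\Big|\le C\sqrt{M(\xi+x)} .
$$

For $x=\eta^2\delta^2M\ge\xi$, the right side is at most $C\eta\delta M$.

Together with (5) and (8), this gives the upper bound in the lemma. For the lower bound, take $E$ to be the witness set. Then (5), (6), (8) and (9) give $S_\delta(A)/M\ge c\theta-C\eta(\delta+\theta)$. For small $\eta$, the term $C\eta\theta$ is absorbed into $c\theta$, and the failure probabilities sum to at most $C\exp(-\eta^2\delta^2M)$. ∎

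### A.4 Proof of Theorem 1

We first count the elements of $\mathcal N_j$ within distance $3\delta_j$ of $B$. Each can be rotated to a frame $A$ with $\|A-B\|_2\le3\sqrt2\,\delta_j$. Two such frames satisfy $\|A-A'\|_2\ge\operatorname{dist}(A,A')\ge\eta\delta_j$. A volume comparison on each support bounds their number by $\binom ps(C/\eta)^{sd}\le e^{C_\eta\xi}$.

This collection is not random. Let $\mathcal E_j$ be the event that the bounds of Lemma 2 hold for all its members at $\delta=\delta_j$. By (4), if $\delta_j\ge C_\eta\delta_*$, then

$$
P(\mathcal E_j^c)\le\exp\{-c_\eta\xi(\delta_j/\delta_*)^2\}. \tag{10}
$$

Suppose that $\operatorname{dist}(A_j,B)\le\delta_j$ and that $\mathcal E_j$ holds. All candidates for $A_{j+1}$ are within $3\delta_j$ of $B$, and one is within $\eta\delta_j$. Comparing the minimizer with this candidate gives $c\operatorname{dist}(A_{j+1},B)\le C\eta\delta_j$. For small $\eta$, it follows that $\operatorname{dist}(A_{j+1},B)\le\delta_{j+1}$. The induction starts because $\operatorname{dist}(A_0,B)\le1$.

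Let $J$ be the first index with $5\delta_J\le x\delta_*$. On $\bigcap_{j<J}\mathcal E_j$ we have $\operatorname{dist}(A_J,B)\le\delta_J$. Later stages move the estimate by at most $\sum_{j\ge J}2\delta_j=4\delta_J$. Summing (10) over $j<J$ proves the tail bound, and integrating it gives the bound in expectation. ∎

### A.5 Proof of Theorem 2

*Step 1: the matrix $G$.* Fix a $k$-sparse frame $A$, put $\theta=\operatorname{dist}(A,B)$, and suppose $\eta^2\delta^2M\ge C_\eta\xi$. We claim that, with probability at least $1-C\exp(-\eta^2\delta^2M/2)$, the matrix $G=G(A)$ satisfies

$$
\langle G\Omega^\top,B\rangle\ge\theta(c\theta-C\eta\delta),\qquad c\theta-C\eta\delta\le\|G\|_{(3k)}\le C(\theta+\eta\delta). \tag{11}
$$

Steps 1–3 of Section A.3 apply, because $[A,W]$ is $2k$-sparse. In particular, $cM\le|\mathcal K|\le CM$.

Take a $1/2$-net of the $3k$-sparse unit vectors, support by support. It has at most $e^{C_\eta\xi}$ elements. For each element $v$, the proof of (8) gives

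$$
\sum_\tau\{v^\top(I-AA^\top)(x_{\tau1}-x_{\tau2})\}^2\le CM
$$

with probability at least $1-e^{-M}$. Let $\bar G$ be $G$ with $\bar r_\tau$ in place of $r_\tau$. Hoeffding's inequality and a union bound over the net give $\|G-\bar G\|_{(3k)}\le C\eta\delta$. The Cauchy–Schwarz inequality, (5) and (8) give $\|\bar G\|_{(3k)}\le C(\theta+\eta\delta)$. This proves the last inequality in (11).

Next,

$$
\langle\bar G\Omega^\top,B\rangle=\frac1{|\mathcal K|}\sum_\tau\{\Lambda(w_1-w_2)\}^\top\Omega\,\bar r_\tau .
$$

By (5) and (8), replacing $\bar r_\tau$ by $\Delta_\tau$ changes this by at most $C\eta\theta(\delta+\theta)$. After the replacement, every summand is nonnegative by Condition 4. Define witnesses with $a_b=a_*$ and a sufficiently small $\gamma$. Each witness then contributes at least $(\lambda/2)|\Lambda(w_1-w_2)|^2\ge c\theta^2$.

Since $A^\top G=A^\top\bar G=0$, we may replace $B$ in these inner products by $(I-AA^\top)B$. That matrix is $2k$-sparse and has Frobenius norm at most $\sqrt d\,\theta$. The noise therefore contributes at most $C\eta\delta\theta$, which proves the first inequality in (11). The same observation gives $\langle G\Omega^\top,B\rangle\le\sqrt d\,\theta\|G\|_{(3k)}$, which proves the remaining one.

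*Step 2: one stage.* At stage $0$, put $B^*=B$. At stage $j\ge1$, put $B^*=\mathcal P(B)A_1$, and assume inductively that $\operatorname{dist}(A_1,B)\le1/2$ and $\operatorname{dist}(A_j,B)\le\delta=\delta_j$. In both cases,

$$
B^*=BO,\qquad\|O\|_2\le1,\qquad\|O^{-1}\|_2\le2,\qquad\|V^\circ-B^*\|_F\le\sqrt d\,\delta .
$$

Suppose that (11) holds for $A(V)$ at every retained iterate $V$. Consider the run with $\|\Omega'-O^{-1}\Omega\|_2\le\eta$. Let $V$ be an iterate of this run with $\|V-B^*\|_F\le2\sqrt d\,\delta$, as is true initially. The frame $A(V)$ has $\theta\le C\delta$, and $V^\top G=0$. By (11) and $\|O\Omega'-\Omega\|_2\le\eta$,

$$
\langle G\Omega'^\top,B^*-V\rangle=\langle G(O\Omega')^\top,B\rangle\ge c\theta^2-C\eta\delta^2 .
$$

Put $V'=V+\eta^{1/2}G\Omega'^\top$. Let $I$ consist of the non-zero rows of $V$ and $B^*$ and the $k$ rows kept by thresholding. Write $V'_I$ for $V'$ with the other rows set to zero. Since $|I|\le3k$,

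$$
\|V'_I-B^*\|_F^2\le\|V-B^*\|_F^2-c\eta^{1/2}\theta^2+C\eta\delta^2 .
$$

If $k<p$, at least $k-s$ kept rows lie outside the support of $B^*$, and each is at least as large as any dropped row. The dropped rows within that support thus have total norm at most $\{s/(k-s)\}^{1/2}\|V_I'-B^*\|_F$. Hence the thresholded matrix is within $(1+\eta)\|V'_I-B^*\|_F$ of $B^*$. This is trivially true when $k=p$. Rounding adds at most $\eta\delta$. The next iterate $V^+$ therefore satisfies

$$
\|V^+-B^*\|_F^2\le\|V-B^*\|_F^2-c\eta^{1/2}\theta^2+C\eta\delta^2 .
$$

Let $\eta$ be small. As long as $\theta\ge\eta^{1/8}\delta$, the squared distance falls by at least $c\eta^{3/4}\delta^2$ per iteration, and the run stays within $3\sqrt d\,\delta$ of $V^\circ$. This can continue for at most $C\eta^{-3/4}<1/\eta$ iterations. Some retained iterate thus has $\theta<\eta^{1/8}\delta$. By (11) and the choice of $A_{j+1}$,

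$$
\operatorname{dist}(A_{j+1},B)\le C\eta^{1/8}\delta\le\delta/2 .
$$

*Step 3: probability and running time.* Every retained iterate is a $k$-sparse lattice point within $4\sqrt d\,\delta$ of $B^*$. For a given $B^*$, a volume comparison bounds the number of such points by $\binom pk(C/\eta)^{kd}\le e^{C_\eta\xi}$. In particular, $A_1$, and hence $B^*$, has at most $e^{C_\eta\xi}$ possible values. It therefore suffices that (11) hold at each stage on a non-random collection of $e^{C_\eta\xi}$ frames. By (4), the failure probability satisfies (10). Summing over the stages proves the probability bound when $x\delta_*<1$, and otherwise the bound is trivial.

Since $\delta_*\ge(nT)^{-1/2}$, there are at most $C\log(nT)$ stages. Each evaluates $G$ at most $C_\eta$ times, at a cost of at most $C_\eta nTp$ per evaluation. ∎

### A.6 Proof of Lemma 3

Let $K=\lfloor\alpha\rfloor+1$.

*Step 1: vanishing polynomials.* Let $j\le\min(K-1,T-1)$, and let $z_1,\dots,z_j$ be points of the unit ball with norms $0<u_1\le\dots\le u_j$. We construct a polynomial of degree at most $j$ that equals one at the origin and vanishes at these points. Let $\Pi(z)$ be its largest absolute value on the unit ball. We shall show that

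$$
\operatorname{vol}\{z:\Pi(z)>1/x\}\le C\pi(x). \tag{12}
$$

It suffices to treat $x\le1$. The product of the factors $1-a^\top z_l/u_l^2$ has $\Pi\le2^j/(u_1\cdots u_j)$. This proves (12) for $j\le1$. It also proves (12) for $d=1$, because the volume is then at most $Cx\log^{j-1}(e/x)$ and $j-1\le\nu$.

For $d\ge2$ and $j\ge2$, let $\vartheta$ be the angle between $z_1$ and $z_2$. Let $z_*$ be the point nearest to the origin on the line through them. Then

$$
|z_*|=\frac{u_1u_2\sin\vartheta}{|z_1-z_2|}\ge\frac{u_1\sin\vartheta}2 .
$$

The single factor $1-a^\top z_*/|z_*|^2$ vanishes at both $z_1$ and $z_2$, so it can replace the first two factors. Choosing the better of the two polynomials gives

$$
\Pi\le\frac{C}{u_1\max(u_2,\sin\vartheta)\,u_3\cdots u_j}\le\frac{C}{u_1u_2^{3/4}(\sin\vartheta)^{1/4}u_3\cdots u_j}.
$$

For $d\ge2$, the function $(\sin\vartheta)^{-d/4}$ is integrable over the unit sphere. In polar coordinates, the set of $z_1$ for which the last bound exceeds $1/x$ thus has volume at most $Cx^du_2^{-3d/4}(u_3\cdots u_j)^{-d}$. Now integrate successively over $|z_2|\le u_3$, $|z_3|\le u_4$, and so on, ending with $|z_j|\le1$. Each integral has the form $\int_{|z|\le u}|z|^{-3d/4}dz=Cu^{d/4}$. This proves (12).

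*Step 2: the functions.* Let $\rho_t$ be the smaller of $T^{-1/d}$ and the distance from $a_t$ to its $K$th nearest other point, taken as infinite if there is none. At most $K-1$ other points are at distance less than $\rho_t$. Let $P_t$ be the polynomial of Step 1 for their positions $(a_{t'}-a_t)/\rho_t$. Fix a smooth $\chi$ with $\chi(0)=1$, supported in the open ball of radius $1/2$. Define

$$
\phi_t(a)=(\chi P_t)\{(a-a_t)/\rho_t\}.
$$

Property (i) is immediate. By equivalence of norms on polynomials of bounded degree, $\|\phi_t\|_\alpha\le C\rho_t^{-\alpha}\Pi$.

For (ii), suppose that $a$ lies in several supports. Among their centres, let $a_t$ be the farthest from $a$. All the other centres are within $2|a_t-a|<\rho_t$ of $a_t$, so there are at most $K-1$ of them.

*Step 3: the tail bound.* Given $a_t$, the points $T^{1/d}(a_{t'}-a_t)$ are independent with density at most $1/T$. The probability that some ordered $j$-tuple of them lies in a given set is therefore at most the volume of that set. Put $x'=CxT^{\alpha/d}$.

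If exactly $j<K$ of these points lie in the unit ball, then $\|\phi_t\|_\alpha>1/x$ implies $\Pi>1/x'$. By (12), this has probability at most $C\pi(x')$.

Otherwise the $K$th nearest point has norm $\rho\le1$, and $\|\phi_t\|_\alpha>1/x$ implies $\Pi>\rho^\alpha/x'$. Rescale the $K-1$ nearer points by $\rho$. By (12) and (3), this has probability at most

$$
C\int_0^1\rho^{dK-1}\pi(x'\rho^{-\alpha})\,d\rho\le C\pi(x')\int_0^1\rho^{d(K-\alpha)-1}d\rho\le C\pi(x'),
$$

since $K>\alpha$. A last application of (3) gives (iii). ∎

### A.7 Proof of Theorem 3

*The hypotheses.* The Varshamov–Gilbert bound, in its sparse and dense forms, gives a set $\mathcal V$ of $(s-d)$-sparse unit vectors supported outside the first $d$ coordinates, with pairwise distances at least $c$, $|\mathcal V|\ge2$ and $\log|\mathcal V|\ge c\xi$. Let $\delta=c_1\min(1,\delta_*)$ for a small constant $c_1$. For $v\in\mathcal V$, put

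$$
B_v=\big[(e_1+\delta v)/\sqrt{1+\delta^2},\ e_2,\dots,e_d\big],\qquad D=\operatorname{diag}(\sqrt{1+\delta^2},1,\dots,1).
$$

Applying the two projections to $e_1$ shows that $\operatorname{dist}(B_v,B_{v'})\ge\delta|v-v'|/2$.

The response takes one value in each of the first $d+1$ slices. Let $g_0(z)$ be the multinomial logit probabilities, which are proportional to $(e^{z_1},\dots,e^{z_d},1)$. Under a reference law $P_0$, the responses are conditionally independent with probabilities $g_0(X_{it1},\dots,X_{itd})$.

To define $P_v$, consider one cluster and write $a_t=B_v^\top X_{it}$ and $w_t=v^\top X_{it}$. Construct the functions $\phi_t$ of Lemma 3. For a small constant $c_0$, call $t$ *good* if

$$
\delta|w_t|\,\|\phi_t\|_\alpha\le c_0e^{-8|a_t|}.
$$

Give the cluster the link

$$
g_i(a)=g_0\{Da-\Phi_i(a)e_1\},\qquad\Phi_i=\delta\sum_{t\text{ good}}w_t\phi_t .
$$

This is a model of the form (1). The cluster effect $U_i$ is the function $g_i$, and $\varepsilon_{it}$ is a uniform variable used to draw the response.

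*The conditions.* Condition 1 holds for $N(0,I_p)$ covariates. Lemma 3(i) and (ii) give $\|\Phi_i\|_\alpha\le Cc_0$ and $|\nabla\Phi_i(a)|\le Cc_0e^{-8|a|}$. All derivatives of $g_0$ are bounded, so Condition 2 holds.

Let $J(z)$ be the Jacobian of the first $d$ coordinates of $g_0$. It is the covariance matrix of the corresponding indicators. Each of the $d+1$ probabilities is at least $e^{-2|z|}/(d+1)$, so

$$
(d+1)^{-2}e^{-4|z|}I\preceq J(z)\preceq I .
$$

Take $\Omega=[D/2,\,0]$ and $z=Da-\Phi_i(a)e_1$, so that $|z|\le2|a|+1$. For unit $b$ and small $c_0$,

$$
2\,b^\top\Omega\nabla g_i(a)\,b\ge(Db)^\top J(z)Db-2|\nabla\Phi_i(a)|\ge ce^{-8|a|}.
$$

Thus Condition 4 holds with $a_*=0$, and so does Condition 3.

*The divergence.* We have $Da_t=(X_{it1}+\delta w_t,X_{it2},\dots,X_{itd})^\top$. At a good observation, $\Phi_i(a_t)=\delta w_t$, and the response probabilities under $P_v$ and $P_0$ coincide. At any other observation, $\Phi_i(a_t)=0$, and the arguments of $g_0$ differ by $\delta w_te_1$. Since $J\preceq I$, the Kullback–Leibler divergence between $g_0(z)$ and $g_0(z')$ is at most $|z-z'|^2/2$. The covariates have the same law under $P_v$ and $P_0$. Therefore

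$$
\operatorname{KL}(P_v,P_0)\le\tfrac12\,nT\delta^2\,E[w_t^2\,1\{t\text{ is not good}\}].
$$

The other indices in the cluster are independent of $X_{it}$. By Lemma 3(iii) and (3),

$$
P(t\text{ is not good}\mid X_{it})\le C(1+|w_t|)^de^{8d|a_t|}\,\pi(\delta T^{\alpha/d}).
$$

As $a_t$ and $w_t$ are standard normal, $E\{w_t^2(1+|w_t|)^de^{8d|a_t|}\}\le C$. Using (3) again,

$$
\operatorname{KL}(P_v,P_0)\le CnT\delta^2\pi(\delta T^{\alpha/d})\le Cc_1^2\xi\le Cc_1^2\log|\mathcal V| .
$$

For small $c_1$, every test between the laws $P_v$ therefore errs with probability at least $1/4$ under one of them. This follows from Fano's inequality if $|\mathcal V|\ge4$, and from Pinsker's inequality otherwise. The subspaces are $c\delta$-separated, so the theorem follows. ∎

### A.8 Proof of Proposition 2

The proof of Lemma 2 does not require $A$ to have as many columns as $B$. It applies to a frame with $d'\le d$ columns, with cells and weights constructed in dimension $d'$ and with $\theta=\|(I-AA^\top)B\|_2$.

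At $\delta=1$, (4) gives $M\ge c_\eta nT$, and each net $\mathcal N_0$ has at most $e^{C_\eta\xi}$ elements. If $nT\ge C_\eta\xi$, the bounds of Lemma 2 thus hold for all net elements and all $d'\le d$ with probability at least $1-\exp(-c_\eta nT)$.

On this event, if $d'<d$ then $\theta=1$, and every candidate has $S_1(A)/M\ge c-C\eta>\eta^{1/2}$. If $d'=d$, some candidate has $\theta\le\eta$, and hence $S_1(A)/M\le C\eta\le\eta^{1/2}$. Therefore $\hat d=d$. ∎
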